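\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}[section]
\newtheorem{theorem}[Lemma]{Theorem}
\newtheorem{proposition}[Lemma]{Proposition}
\newtheorem{corollary}[Lemma]{Corollary}
\newtheorem{assumption}[Lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[Lemma]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{The Right Norm for Functional Change Point Detection, up to a Factor $\pi/2$}
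\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which norm a cusum test should use to detect a change in a mean function whose size is measured in $L^p$. For $1\le p\le2$ and every Gaussian covariance, a weighted $L^2$ norm attains the minimax detection boundary up to a factor in sample size that does not depend on the covariance. As the level decreases or the search window grows, this factor is asymptotically at most $\pi/2$ for $p=1$ and equal to $1$ for $p=2$. The constants are optimal among all Hilbert norms, and for $p>2$ no finite factor exists. At small levels we also compare tests alternative by alternative. Given asymptotically $\pi/2$ times as many observations, a single weighted $L^2$ test detects every change that the $L^1$ cusum test detects. This constant is sharp as well, while the $L^1$ test can lose an unbounded factor even when changes are measured in $L^1$. The main tool is a Khintchine inequality with Gaussian constant for a random vector of constant length and arbitrary covariance.
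\end{abstract}

\section{Introduction}
\label{sec1}
\textbf{Detecting a Change in a Mean Function}
Let $X_1,\dots,X_n$ be random functions on $[0,1]$ whose mean equals $\mu^{(1)}$ up to an unknown time $k^*=ns^*$ and $\mu^{(2)}$ afterwards. The standard tests of $H_0:\mu^{(1)}=\mu^{(2)}$ reject when some norm of the cusum process
\[
\U_n(s)=\frac1n\Big(\sum_{i\le ns}X_i-s\sum_{i\le n}X_i\Big)
\]
is large for some $s$.

\medskip
\textbf{The Two Roles of a Norm}
A norm defines the test statistic, and a norm also says which changes count as large. \cite{Bastian} argues for the $L^1$ norm in both roles. It measures the area between the two mean curves, and the resulting test outperforms the $L^2$ and supremum norm tests in many of his simulations. His theoretical comparison treats a constant shift and a very narrow spike. He points out that the cases in between depend on the covariance of the noise, and leaves them open. This raises two questions. Given the covariance, what is the best test for changes of a given $L^1$ size? And how much can the $L^1$ statistic gain over Hilbert space methods, against any alternative at all?

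\medskip
\textbf{Literature Review}
Functional change point tests have been based on principal components \citep{Berkes}, on the $L^2$ norm \citep{Sharipov,Aue}, on the supremum norm \citep{Dette} and on a Hilbert norm built from the regularized inverse covariance \citep{Kirch}. These works derive limit laws and consistency.

The power of $p$-norm tests is well understood for i.i.d.\ coordinates. \cite{Pinelis} computes relative efficiencies, and \cite{Kock} show that the set of consistently detected alternatives grows with $p$. The values of a random function, however, are usually strongly correlated and have unequal variances.

The minimax results closest to ours are those of \cite{Liu}. For a change measured in the Euclidean norm they obtain the detection boundary up to constants for a general covariance matrix, and its sharp constant for the identity matrix in a dense regime. For the univariate constant see \cite{Verzelen}. In the one sample problem, \cite{Chhor} find the rates for $\ell_p$ separation when the covariance is diagonal. \cite{Abdalla} give a lower bound for general sets of alternatives, with matching upper bounds under regularity conditions. We know of no earlier result that identifies the boundary and a test attaining it for $L^p$ separation, $p<2$, under a general covariance.

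\medskip
\textbf{Main Contributions}
Let $Z$ be standard normal and put $\kappa_p=(\E|Z|^p)^{-2/p}$, so that $\kappa_1=\pi/2$ and $\kappa_2=1$.
\begin{enumerate}
\item[i)] For $1\le p\le 2$ we give a convex program whose value is the minimax detection boundary up to constants, for every covariance and every level. Its near minimizers are weights $w$ for which the test based on $(\int wf^2)^{1/2}$ is asymptotically within the factor $\kappa_p$ of the best of all tests (Theorem \ref{Thm:Minimax}). For $p=2$ this gives the sharp constant for every covariance.
\item[ii)] No choice of Hilbert norms achieves a smaller worst case factor than $\kappa_p$. For $2<p\le\infty$ the worst case factor is unbounded (Theorem \ref{Thm:Sharp}).
\item[iii)] At small levels the efficiency of the $L^1$ test relative to one weighted $L^2$ test is at most $\pi/2+o(1)$, against all alternatives at once. The constant is approached for constant shifts, and there is no bound in the opposite direction (Theorem \ref{Thm:Dom}).
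\item[iv)] The power guarantee in i) extends to weakly dependent, non-Gaussian data with an estimated weight (Corollary \ref{Cor:TS}, stated for $p=1$).
\end{enumerate}

\textbf{Detailed Explanation of Contributions}
The weight is the dual variable of a least favourable Gaussian prior. Pairing weighted chi-square tests with such priors is classical \citep{Ingster}, and a related duality underlies the results of \cite{Juditsky} on linear estimators. The passage from $L^p$ to weighted $L^2$ is the change of density of \cite{Maurey}. The number $\pi/2$ is the constant in the little Grothendieck inequality \citep{Grothendieck,Nesterov}.

These ideas do not by themselves give the sharp constant. For functional data the least favourable Gaussian prior typically has a few very large eigenvalues, so that neither its norm nor its likelihood ratio concentrates. Replacing the leading Gaussian coefficients by random signs restores concentration, but turns $\pi/2$ into $2$, because the Khintchine constant for signs is $1/\sqrt2$ \citep{Szarek}. We construct a replacement that has constant length and loses nothing (Theorem \ref{Thm:Round}).

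Our lower bounds concern Gaussian noise. We do not determine the detection boundary for $p>2$, and we make no claim about finite sample behaviour under heavy tails.

\medskip
\textbf{Structure of the Paper}
Section \ref{sec2} describes the model and the Khintchine inequality. The minimax results are in Section \ref{sec3}, the comparison with the $L^1$ test is in Section \ref{sec4}, and time series are treated in Section \ref{sec5}. Section \ref{sec6} contains the proofs.

\section{$L^p$ valued Gaussian noise}
\label{sec2}
Write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $H=\ell^2$. The noise is described by a measurable map $t\mapsto k_t\in H$ on $[0,1]$, through
\[
C(t,t')=\langle k_t,k_{t'}\rangle,\qquad \sigma(t)=|k_t|,\qquad (Jh)(t)=\langle h,k_t\rangle .
\]
\begin{assumption}\leavevmode
\begin{enumerate}
\item[A1)] $\sigma(t)>0$ for almost every $t$.
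\item[A2)] $\int_0^1\sigma(t)^p\,dt<\infty$.
\end{enumerate}
\end{assumption}
\textbf{Discussion of the Assumptions}
For $p<\infty$ and a standard Gaussian sequence $\xi$, the series $J\xi$ converges in $L^p$ exactly when A2) holds. Every centered Gaussian element of $L^p$ has a law of this form. For $p=1$, A2) corresponds to condition A3) of \cite{Bastian}. Assumption A1) only excludes a region without noise. Both are in force throughout.

\medskip
For $s,s'\in(0,1)$ put $\tau(s)=\frac12\log\frac{s}{1-s}$ and
\[
r(s,s')=\frac{s\wedge s'-ss'}{\sqrt{s(1-s)s'(1-s')}}=e^{-|\tau(s)-\tau(s')|}.
\]
Let $\xi(s)=(\xi_j(s))_{j\geq 1}$ consist of independent centered Gaussian processes with covariance $r$. In the time scale $\tau$ they are stationary Ornstein--Uhlenbeck processes. We observe
\begin{align}
\label{model}
Y(s)=J\xi(s)+r(s,s^*)\,\theta,\qquad 0<s<1,
\end{align}
where $\theta\in L^p$ and $s^*$ belongs to a given nonempty compact set $S\subset(0,1)$. The null hypothesis is $\theta=0$.

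Model \eqref{model} describes the standardized cusum process $Y_n(s)=\sqrt n\,\U_n(s)/\sqrt{s(1-s)}$, with
\[
\theta=\sqrt{ns^*(1-s^*)}\,(\mu^{(1)}-\mu^{(2)}).
\]
Multiplying $\theta$ by $\sqrt\kappa$ therefore amounts to multiplying the sample size by $\kappa$. For time series that obey an invariance principle, \eqref{model} is the limit under local alternatives.

For independent Gaussian errors, \eqref{model} holds exactly on the grid $S_n=\{1/n,\dots,(n-1)/n\}$. The data can be recovered from $Y_n$ on $S_n$ and the sample mean. The latter is independent of $Y_n$, and is uninformative if the average of the $n$ means is held fixed. Our lower bounds thus apply to all tests based on $X_1,\dots,X_n$.

\medskip
A \emph{Bernstein function} is a finite function on $[0,\infty)$ of the form
\begin{align}
\label{bern}
b(u)=b_0+b_1u+\int_{(0,\infty)}(1-e^{-\lambda u/2})\,\nu(d\lambda)
\end{align}
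with $b_0,b_1\ge0$ and a positive measure $\nu$. An example is $u^{p/2}$ for $0<p\le 2$. Let $g_A$ denote a centered Gaussian vector with covariance $A$.

\begin{theorem}
\label{Thm:Round}
For every positive semidefinite matrix $A$ there is a random vector $\zeta$ such that $|\zeta|^2=\tr A$ almost surely, $\E[\zeta\zeta^\top]=A$, and
\[
\E\,b(\langle\zeta,z\rangle^2)\ \ge\ \E\,b(\langle g_A,z\rangle^2)
\]
for all vectors $z$ and all Bernstein functions $b$. In particular $\E|\langle\zeta,z\rangle|\ge\sqrt{2/\pi}\,\langle Az,z\rangle^{1/2}$.
\end{theorem}

\section{Change Point Detection: Minimax case}
\label{sec3}
Fix a required power $\beta\in(0,1)$ and let $0<\alpha\le\beta/2$. For a possibly randomized test $\psi$ define
\[
N_p(\psi)=\inf\big\{N:\ \E_{s^*,\theta}\psi\ge\beta\ \text{ whenever } s^*\in S\text{ and }\norm{\theta}_p^2\ge N\big\}.
\]
This is proportional to the sample size that $\psi$ needs to detect all changes of a given $L^p$ size. The detection boundary $N_p^*$ is the infimum of $N_p(\psi)$ over all tests of level $\alpha$.

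The level and the search window enter through a single number,
\[
x=\log(M/\alpha),\qquad M=\#\{j\in\mathbb Z:\ [j,j+1)\cap\tau(S)\ne\emptyset\}.
\]
For fixed $S$ we have $x=\log(1/\alpha)+O(1)$. For $S=S_n$ we have $x=\log\log n+\log(1/\alpha)+o(1)$, so that $x\to\infty$ also at a fixed level.

\medskip
\textbf{Definition of the Tests}
Let $Q$ be a measurable squared Hilbert seminorm on a linear subspace of $L^p$ that carries the noise, and set $Q=\infty$ elsewhere. The \emph{Hilbert test} $\psi_Q$ rejects when
\[
\sup_{s\in S}Q(Y(s))>c_Q,
\]
where $c_Q$ is the $(1-\alpha)$-quantile of the left side under $H_0$. A \emph{weight} is a measurable $w>0$ with $\int w\sigma^2<\infty$. We put $Q_w(f)=\int wf^2$ and write $\psi_w$ for the corresponding test. Then $Q_w(Jh)=\langle K_wh,h\rangle$ for the trace class operator
\[
K_w=\int_0^1 w(t)\,k_t\otimes k_t\,dt .
\]
Its nonzero eigenvalues are those of the kernel $\sqrt{w(t)}\,C(t,t')\sqrt{w(t')}$.

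For a positive trace class operator $K$ with eigenvalues $\lambda_j$ let
\begin{align}
\label{defR}
R_x(K)=\inf_{0<z<1/\norm K_{\op}}\frac1z\Big(2x+\sum_j\phi(z\lambda_j)\Big),\qquad\phi(q)=-\log(1-q)-q .
\end{align}
By Lemma \ref{Lem:R}, $R_x$ is convex and lies between $\sqrt x\norm K_{\HS}+x\norm K_{\op}$ and twice this number. For $1\le p\le2$ define
\[
B_p=\inf_{w\in\cW_p}R_x(K_w),\qquad \cW_p=\{\text{weights }w:\ \norm{1/w}_{p/(2-p)}\le1\}.
\]
For $p=1$ the constraint reads $\int 1/w\le1$. For $p=2$ the minimizer is $w=1$, and $B_2=R_x(C)$.

\begin{theorem}
\label{Thm:Minimax}
There is a bounded function $\Lambda\ge1$, depending only on $\beta$ and with $\Lambda(x)\to1$ as $x\to\infty$, such that for all $1\le p\le2$ and all $C$, $S$ and $\alpha$
\[
\frac{B_p}{\kappa_p\,\Lambda(x)}\ \le\ N_p^*\ \le\ \inf_{w\in\cW_p}N_p(\psi_w)\ \le\ \Lambda(x)\,B_p .
\]
More precisely, every $\psi_w$ has power at least $\beta$ as soon as $Q_w(\theta)\ge\Lambda(x)R_x(K_w)$.
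\end{theorem}

The convergence is uniform, so the covariance may change with $n$. For $p=2$, $S=S_n$ and fixed $\alpha$ we obtain
\[
N_2^*=(1+o(1))\,R_{\log\log n}(C)
\]
along every sequence of covariances. For the identity matrix in dimension $m\gg\log\log n$ this is $(2+o(1))\sqrt{m\log\log n}$, as in Theorem 5 of \cite{Liu}. For general $C$ it supplies the sharp constant for the rate in their Theorem 7.

For $p<2$ one might hope to remove $\kappa_p$ by using more general Hilbert norms, for example spectral weights. This is impossible, and for $p>2$ the situation is worse.

\begin{theorem}
\label{Thm:Sharp}
Along every sequence of windows and levels with $x\to\infty$,
\[
\sup_C\ \frac{\inf_QN_p(\psi_Q)}{N_p^*}\ \longrightarrow\
\begin{cases}\kappa_p,&1\le p\le2,\\ \infty,&2<p\le\infty.\end{cases}
\]
The infimum is over all Hilbert tests, and the supremum may be restricted to bounded kernels of finite rank.
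\end{theorem}

\begin{remark}
There is also a computational obstacle to closing the gap in Theorem \ref{Thm:Minimax}. Let $p=1$, $S=\{1/2\}$, and let $C$ have rank $m\le\sqrt x$. Then
\[
N_1^*=(2+o(1))\,x\,\norm J^2,\qquad \norm{J}^2=\sup_{|f|\le1}\iint f(t)C(t,t')f(t')\,dt\,dt' .
\]
The lower bound is the Neyman--Pearson lemma, and the upper bound is Lemma \ref{Lem:Quad} for the chi-square test with $m$ degrees of freedom. For step function kernels the supremum is the little Grothendieck problem. Approximating it within a factor smaller than $\pi/2$ is NP-hard \citep{Briet}, so the same holds for $N_1^*$.
\end{remark}

\section{Power Comparison}
\label{sec4}
Theorem \ref{Thm:Minimax} concerns worst cases, and the $L^1$ test could still be far better against particular alternatives. In model \eqref{model} the test of \cite{Bastian} becomes the test $\psi^{(1)}$ that rejects when
\[
\sup_{0<s<1}\sqrt{s(1-s)}\,\norm{Y(s)}_1
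\]
exceeds its $(1-\alpha)$-quantile under $H_0$.

\begin{theorem}
\label{Thm:Dom}
Let $p=1$ and fix a compact set $S\subset(0,1)$ containing $1/2$.
\begin{enumerate}
\item[i)] For every $\kappa>\pi/2$ and $\epsilon>0$ there is $\alpha_0>0$ with the following property. For all $\alpha\le\alpha_0$ and all $C$ there is a weight $w$ such that, for all $s^*\in S$ and $\theta\in L^1$,
\[
\E_{s^*,\theta}\,\psi^{(1)}\ge\epsilon\quad\Longrightarrow\quad\E_{s^*,\sqrt\kappa\,\theta}\,\psi_w\ge1-\epsilon .
\]
\item[ii)] For every $\kappa<\pi/2$ there are a covariance $C$ and constant functions $\theta_\alpha$ such that, as $\alpha\to0$,
\[
\E_{1/2,\theta_\alpha}\psi^{(1)}\to1\qquad\text{and}\qquad\sup_w\E_{1/2,\sqrt\kappa\,\theta_\alpha}\psi_w\to0 .
\]
\item[iii)] For every sufficiently small $\alpha$ and every $m\geq1$ there is a covariance of rank $m+1$ with $N_1(\psi^{(1)})\ge m^{1/4}$ and $N_1^*\le11x$.
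\end{enumerate}
\end{theorem}

Part ii) confirms the observation of \cite{Bastian} that the $L^1$ test can win against dense alternatives, even when the $L^2$ norm may be reweighted. Part i) bounds this gain by $\pi/2$. Part iii) shows that the possible loss is unbounded, even on the $L^1$ scale.

\begin{remark}
\label{r:sigma}
If a factor depending on the level is acceptable, no optimization is needed. The proof shows that i) holds with $\kappa=5x$ for the explicit weight $w=1/\sigma$. Note that $1/\sigma$ is a weight precisely when A2) holds with $p=1$.
\end{remark}

\section{Change Point Detection: Time series case}
\label{sec5}
Let $X_i=\mu_i+\epsilon_i$ with centered stationary errors in $L^2$, and let $\mu^{(1)}-\mu^{(2)}=\Delta/\sqrt n$ for a fixed $\Delta\in L^2$. Let $k^*=\lfloor ns^*\rfloor$ with $s^*$ in a fixed compact interval $S\subset(0,1)$.
\begin{assumption}\leavevmode
\begin{enumerate}
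\item[B1)] The linearly interpolated partial sums $n^{-1/2}\sum_{i\le ns}\epsilon_i$ converge weakly in $C([0,1],L^2)$ to a Brownian motion with covariance $C$.
\item[B2)] The positive operators $\hat C_n$ converge to $C$ in trace norm, in probability.
\end{enumerate}
\end{assumption}
Dependence conditions that imply B1) are given by \cite{Sharipov} and \cite{Kirch}. Fix $\delta\in(0,1)$ and let $\hat w$ minimize
\[
R_x\big(w^{1/2}\hat C_nw^{1/2}\big)+\delta^3\int w^2\qquad\text{over}\qquad \cW^\delta=\Big\{0<w\le1/\delta,\ \int1/w\le1\Big\}.
\]
Let $\hat c$ be the $(1-\alpha)$-quantile of $\sup_S\sum_j\hat\lambda_j\xi_j(s)^2$ given the data, where $\hat\lambda_j$ are the eigenvalues of $\hat w^{1/2}\hat C_n\hat w^{1/2}$.

\begin{corollary}
\label{Cor:TS}
Under B1) and B2), the test that rejects when $\sup_SQ_{\hat w}(Y_n(s))>\hat c$ has asymptotic level $\alpha$. Its asymptotic power is at least $\beta$ whenever
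\[
s^*(1-s^*)\norm\Delta_1^2\ge\Lambda(x)\Big(\frac{B_1}{1-\delta}+\delta\Big).
\]
\end{corollary}

\section{Proofs}
\label{sec6}
The symbols $o(\cdot)$ and $O(\cdot)$ refer to $x\to\infty$. They may depend on $\beta$ and on parameters that have been explicitly fixed, and on nothing else. We write $\lesssim$ for an inequality up to a universal constant, and $\xi$ for a standard Gaussian sequence.

\subsection{Some Facts about Gaussian Measures}
We use two classical inequalities; see \cite{Bogachev} for background. The Poincar\'e inequality states that $\Var F(\xi)\le\E|\nabla F(\xi)|^2$. Gebelein's inequality, a consequence of the Hermite expansion, states that
\[
|\mathrm{Cov}(F(\xi),F'(\xi'))|\le|\rho|\,\big(\Var F(\xi)\Var F'(\xi')\big)^{1/2}
\]
if the pairs $(\xi_j,\xi_j')$ are independent standard bivariate normal with correlation $\rho$.

\begin{Lemma}
\label{Lem:Max}
Let $F$ belong to the Gaussian Sobolev space $W^{1,2}$ and let $s\mapsto F(\xi(s))$ be continuous. For every interval $T$ of length one,
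\[
\E\sup_{\tau(s)\in T}|F(\xi(s))-\E F(\xi)|^2\lesssim\E|\nabla F(\xi)|^2 .
\]
\end{Lemma}
\begin{proof}
We use the decomposition of \cite{Lyons}. Parametrize by $\tau\in T=[0,1]$ and first let $F$ be smooth and cylindrical. Apply It\^o's formula to $\xi_\tau$ and to $\xi_{1-\tau}$, which has the same law, and subtract. The drift terms cancel, leaving
\[
F(\xi_\tau)-F(\xi_0)=\tfrac12\big(\mathcal M_\tau+\mathcal M'_{1-\tau}-\mathcal M'_1\big)
\]
for martingales $\mathcal M,\mathcal M'$ with variance $2\E|\nabla F|^2$ at time $1$. The inequalities of Doob and Poincar\'e give the claim. By density it extends to $F\in W^{1,2}$ on finite subsets of $T$, and by continuity to all of $T$.
\end{proof}

\subsection{Theorem \ref{Thm:Round}: A Khintchine inequality on the sphere}
Restricting to the range of $A$, we may assume that $A$ is positive definite. Let $g$ be a standard Gaussian vector with density $\gamma$, and put
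\[
q(y)=\langle Ay,y\rangle-\tr A,\qquad q_-=\max(-q,0).
\]
We construct a random point $\eta$ on the ellipsoid $\{q=0\}$ such that, for all unit vectors $z$ and all $\lambda>0$,
\begin{align}
\label{goal}
\E\langle\eta,z\rangle^2=1,\qquad\E e^{-\lambda\langle\eta,z\rangle^2/2}\le\E e^{-\lambda Z^2/2}.
\end{align}
By \eqref{bern}, the vector $\zeta=A^{1/2}\eta$ then has all the required properties.

\medskip
\textbf{Step 1: Construction.}
Let $\omega$ be the measure on $\{q=0\}$ with density $|\nabla q|\gamma$ with respect to surface measure. Let $\cG F=\sum_i(\partial_i^2F-y_i\partial_iF)$ be the Ornstein--Uhlenbeck generator. Since $\cG q=-2q$, every smooth $F$ satisfies
\[
\mathrm{div}\big(\gamma\,(F\nabla q-q\nabla F)\big)=\gamma\,(F\cG q-q\,\cG F)=-\gamma\,q\,(\cG+2)F .
\]
The divergence theorem on the bounded set $\{q<0\}$ gives
\begin{align}
\label{green}
\int F\,d\omega=\E\big[q_-(g)\,(\cG+2)F(g)\big].
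\end{align}
Thus $\omega$ has total mass $2\E q_-(g)$. Let $\eta$ have the law $\omega/(2\E q_-(g))$. For $F(y)=\langle y,z\rangle^2$ we have $(\cG+2)F=2$, which proves the first part of \eqref{goal}.

\medskip
\textbf{Step 2: A convexity property.}
Let $X=\langle g,z\rangle$. We claim that $\E[q_-(g)\mid X]=\ell(X^2)$ for a bounded convex function $\ell$ on $[0,\infty)$.

Write $g=Xz+g'$ with $g'$ independent of $X$, and diagonalize the covariance of $A^{1/2}g'$. This gives
\[
\langle Ag,g\rangle=c_0^2X^2+\sum_j\lambda_j(Z_j+c_jX)^2
\]
with $\lambda_j>0$, real numbers $c_j$, and independent standard normal variables $Z_j$ that are independent of $X$. A noncentral chi-square variable $(Z+c\sqrt u)^2$ is distributed as $Z^2$ plus a sum of a Poisson$(c^2u/2)$ number of independent $\chi^2_2$ variables. Hence, given $X=\pm\sqrt u$, the form $\langle Ag,g\rangle$ has the law of $\Gamma(u)$, where $\Gamma$ is a process with stationary, independent and nonnegative increments.

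The function $f(y)=(\tr A-y)_+$ is convex, so
\[
f(y+a+a')-f(y+a)-f(y+a')+f(y)\ge0\qquad\text{for }a,a'\ge0 .
\]
Take $y=\Gamma(u)$, and for $a,a'$ take the next two increments of $\Gamma$ over intervals of length $\delta$. Then $\ell(u)=\E f(\Gamma(u))$ satisfies $\ell(u+2\delta)-2\ell(u+\delta)+\ell(u)\ge0$. As $\ell$ is continuous, it is convex.

\medskip
\textbf{Step 3: Sign changes.}
Let $f_\lambda(y)=e^{-\lambda y^2/2}$ on $\R$. Then $(\cG+2)f_\lambda(y)=P(y^2)+2\E f_\lambda(Z)$, where
\[
P(u)=\big(2-\lambda+\lambda(1+\lambda)u\big)e^{-\lambda u/2}-2\E f_\lambda(Z).
\]
The operator $\cG$ is symmetric, $\cG1=0$ and $(\cG+2)(y^2-1)=0$. Therefore
\begin{align}
\label{orth}
\E[P(Z^2)\,l(Z^2)]=0\qquad\text{for every affine function }l.
\end{align}
The derivative of $P$ is $e^{-\lambda u/2}$ times a decreasing affine function, so $\{P>0\}$ is an interval. By \eqref{orth}, $P$ must change sign at least twice on $(0,\infty)$. The interval is thus $(u_1,u_2)$ with $0<u_1<u_2<\infty$.

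Let $l$ be the affine function that agrees with $\ell$ at $u_1$ and $u_2$. By convexity $(\ell-l)P\le0$ everywhere, and \eqref{orth} yields $\E[\ell(Z^2)P(Z^2)]\le0$. Now \eqref{green} gives
\[
\int f_\lambda(\langle y,z\rangle)\,\omega(dy)=\E\big[\ell(Z^2)\big(P(Z^2)+2\E f_\lambda(Z)\big)\big]\le2\,\E q_-(g)\,\E f_\lambda(Z).
\]
This is the second part of \eqref{goal}. \qed

\subsection{Duality between weights and priors}
For a positive compact operator $A$ on $H$ with eigenvalues $a_j$ define
\[
I(A)=\sum_j\big(a_j-\log(1+a_j)\big),\qquad\cA_x=\{A:\ I(A)\le2x\},\qquad a_A(t)=\langle Ak_t,k_t\rangle .
\]
Note that $\tr(AK_w)=\int wa_A$. We have
\begin{align}
\label{elem}
\frac{a^2}{2(1+a)}\le a-\log(1+a)\le\min\Big(a,\frac{a^2}2\Big),\qquad a\ge0,
\end{align}
so $\cA_x$ is bounded in Hilbert--Schmidt norm. It is closed by Fatou's lemma, and convex because $I$ is the trace of a convex function. Hence it is weakly compact. Convexity also gives $I(cA)\le cI(A)$ for $0\le c\le1$.

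\begin{Lemma}
\label{Lem:R}
We have $R_x(K)=\max_{A\in\cA_x}\tr(AK)$, and $R_{cx}(K)\le cR_x(K)$ for $c\ge1$. Moreover,
\[
\max\big(2\sqrt x\norm K_{\HS},\,2x\norm K_{\op}\big)\le R_x(K)\le2\sqrt x\norm K_{\HS}+2x\norm K_{\op}.
\]
\end{Lemma}
\begin{proof}
Let $K\ne0$. Young's inequality $aq\le\phi(q)+a-\log(1+a)$ holds for $a\ge0$ and $0\le q<1$, with equality at $a=q/(1-q)$. Together with von Neumann's trace inequality it gives $\tr(AK)\le R_x(K)$ on $\cA_x$. Equality holds for $A=zK(1-zK)^{-1}$, with $z$ chosen such that $I(A)=2x$. The second claim is clear from \eqref{defR}.

For the lower bounds take $A=2\sqrt xK/\norm K_{\HS}$, or $2x$ times the projection on a leading eigenvector, and use \eqref{elem}. For the upper bound insert $\phi(q)\le q^2/(2(1-q))$ in \eqref{defR} and optimize over $z$, as in \cite{Laurent}.
\end{proof}

\begin{Lemma}
\label{Lem:Weight}
Let $b(t,u)\ge0$ be measurable in $t$, and concave and continuously differentiable in $u\ge0$, with $\partial_ub>0$. Assume that $b(t,0)$ and $\sigma(t)^2\partial_ub(t,0)$ are integrable. Then
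\[
V=\sup_{A\in\cA_x}\int b(t,a_A(t))\,dt
\]
is attained at some $A^*$. With $a^*=a_{A^*}$, the weight $w(t)=\partial_ub(t,a^*(t))$ satisfies $R_x(K_w)=\int wa^*$. For every measurable $f\ge0$,
\[
\int b(t,f(t))\,dt\ge V\quad\Longrightarrow\quad\int wf\ge R_x(K_w).
\]
\end{Lemma}
\begin{proof}
Since $a_A\le\norm A_{\op}\sigma^2$, dominated convergence shows that the objective is weakly sequentially continuous on $\cA_x$. So $A^*$ exists. Differentiating along the segment from $A^*$ to any $A\in\cA_x$ gives $\int w(a_A-a^*)\le0$. By Lemma \ref{Lem:R} this means $R_x(K_w)=\int wa^*$. The last claim follows by integrating $w(f-a^*)\ge b(\cdot,f)-b(\cdot,a^*)$.
\end{proof}

\begin{Lemma}
\label{Lem:Dual}
For $1\le p\le2$ we have $B_p=\sup_{A\in\cA_x}\big(\int a_A^{p/2}\big)^{2/p}$. In particular $2x\norm J^2\le B_p<\infty$, where $\norm J$ is the norm of $J:H\to L^p$.
\end{Lemma}
\begin{proof}
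H\"older's inequality gives
\begin{align}
\label{holder}
\norm f_p^2\le Q_w(f)\qquad\text{for }w\in\cW_p .
\end{align}
With $f=\sqrt{a_A}$ and Lemma \ref{Lem:R}, this shows that the supremum is at most $B_p$.

Conversely, apply Lemma \ref{Lem:Weight} to $b(t,u)=(\delta\sigma(t)^2+u)^{p/2}$ and put $f=\delta\sigma^2+a^*$. The resulting weight is a multiple of $w=f^{p/2-1}(\int f^{p/2})^{2/p-1}$, which lies in $\cW_p$. Hence
\[
B_p\le R_x(K_w)=\int wa^*\le\int wf=\Big(\int f^{p/2}\Big)^{2/p}\le\Big(\int (a^*)^{p/2}+\delta^{p/2}\int\sigma^p\Big)^{2/p}.
\]
Let $\delta\to0$. For the bound on $\norm J$ take $A=2x\,h\otimes h$ with $|h|=1$.
\end{proof}

\subsection{Theorem \ref{Thm:Minimax}: Upper bound}
\begin{Lemma}
\label{Lem:Quad}
Suppose that $Q(Jh)=\langle Kh,h\rangle$ with $K\ne0$ of trace class, and let $R=R_x(K)$.
\begin{enumerate}
\item[a)] We have $c_Q\le\tr K+\min(e^2,1+o(1))\,R$.
\item[b)] If $Q(\theta)<\infty$, then $F(y)=Q(Jy+\theta)$ satisfies
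\[
\E F(\xi)=\tr K+Q(\theta),\qquad\Var F(\xi)\le\E|\nabla F(\xi)|^2\le\frac{R^2+2RQ(\theta)}{x}.
\]
\item[c)] For fixed $\epsilon>0$, the power of $\psi_Q$ is $1-o(1)$ when $Q(\theta)\ge(1+\epsilon)R$. There is a constant $c_\beta$ such that, for every $x$, the power is at least $\beta$ when $Q(\theta)\ge c_\beta R$.
\end{enumerate}
\end{Lemma}
\begin{proof}
a) Cover $\tau(S)$ by $Mk$ intervals of length $1/k$. On an interval $[\tau_0-1/k,\tau_0]$ we may write $\xi_j=W_j(u)/\sqrt u$, with $u=e^{2(\tau-\tau_0)}\in[e^{-2/k},1]$ and independent Brownian motions $W_j$. Then $Q(J\xi)-\tr K=\mathcal M(u)/u$ for the martingale $\mathcal M(u)=\sum_j\lambda_j(W_j(u)^2-u)$. Since
\[
\E e^{z\mathcal M(1)/2}=\exp\Big(\tfrac12\sum_j\phi(z\lambda_j)\Big),
\]
Doob's inequality and \eqref{defR} give $\p(\sup_{u\le1}\mathcal M(u)>R_y(K))\le e^{-y}$. For $y=x+\log k$ the $Mk$ bounds add up to $\alpha$. Therefore
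\[
c_Q\le\tr K+e^{2/k}\Big(1+\frac{\log k}x\Big)R .
\]
Take $k=1$ and $k=\lceil x\rceil$.

b) We have $F(y)=\langle Ky,y\rangle+2\langle z,y\rangle+Q(\theta)$, where $|z|^2\le\norm K_{\op}Q(\theta)$ by the Cauchy--Schwarz inequality. Thus $\E|\nabla F|^2=4\norm K_{\HS}^2+4|z|^2$, and Lemma \ref{Lem:R} applies.

c) If $Q(\theta)=\infty$, the test rejects almost surely. Otherwise apply Chebyshev's inequality to $Q(Y(s^*))$, using a), b) and $x\ge\log2$.
\end{proof}
Part c) and \eqref{holder} prove the upper bound and the last assertion of Theorem \ref{Thm:Minimax}.

\subsection{Theorem \ref{Thm:Minimax}: Lower bound}
The next result turns a Gaussian prior of small Kullback--Leibler cost into a prior that no test can detect.

\begin{proposition}
\label{Prop:Prior}
Fix $\epsilon\in(0,1)$ and let $A\in\cA_{(1-\epsilon)x}$ have finite rank. Let $D(\theta)=\int b(t,\theta(t)^2)\,dt$, where each $b(t,\cdot)$ is a Bernstein function and $\E D(Jg_A)<\infty$. Then there is a finite dimensional Gaussian vector $h$ in $H$, not necessarily centered, such that
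\begin{enumerate}
\item[a)] its covariance has operator norm at most $x^{1/5}$;
\item[b)] $\E D(Jh)\ge\E D(Jg_A)$;
\item[c)] for every test $\psi$ of level $\alpha$ there is $s^*\in S$ with $\E[\E_{s^*,Jh}\psi]\le\alpha+o(1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Split $A=A_0+A_1$ spectrally, where $A_1$ collects the eigenvalues above $x^{1/5}$. Let $\zeta$ be the vector that Theorem \ref{Thm:Round} provides for $A_1$, taken independent of $g_{A_0}$.

If $b$ is a Bernstein function, then so is $u\mapsto\E b((\sqrt u+cZ)^2)$, because
\begin{align}
\label{smooth}
\E e^{-\lambda(\sqrt u+cZ)^2/2}=(1+\lambda c^2)^{-1/2}\exp\Big(-\frac{\lambda u}{2(1+\lambda c^2)}\Big).
\end{align}
Applying Theorem \ref{Thm:Round} for each $t$, with $c^2=a_{A_0}(t)$, gives $\E D(J(\zeta+g_{A_0}))\ge\E D(Jg_A)$. So for some value $h_0$ of $\zeta$, the vector $h=h_0+g_{A_0}$ satisfies a) and b). Here $|h_0|^2=\tr A_1$ and $A_0h_0=0$.

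It remains to prove c). Let $L$ be the density of $\xi+h$ with respect to the law of $\xi$. A direct computation gives
\begin{align*}
\E\log L(\xi+h)&=\tfrac12\big(\tr A_1+I(A_0)\big)\le(1-\epsilon+o(1))\,x,\\
\Var\log L(\xi+h)&=\tr A_1+\tfrac12\norm{A_0}_{\HS}^2=O(x^{6/5}),
\end{align*}
where we used $\tr A_1\le(1+o(1))I(A_1)$ and \eqref{elem}. With $x'=(1-\epsilon/2)x$ it follows that $\p(L(\xi+h)>e^{x'})=o(1)$.

Choose $s_1,\dots,s_M\in S$ with one $\tau(s_i)$ in each of the $M$ unit intervals that meet $\tau(S)$. Then $\sum_jr(s_i,s_j)\le1+2\sum_{k\ge0}e^{-k}\le5$. By the Cameron--Martin formula, the process $\xi(\cdot)+r(\cdot,s_i)h$ has density $L(\xi(s_i))$ with respect to the law of $\xi(\cdot)$. Put
\[
\bar L=\frac1M\sum_{i=1}^ML(\xi(s_i))\,\mathbf 1\{L(\xi(s_i))\le e^{x'}\}.
\]
Under $H_0$ each summand has mean at most $1$ and variance at most $e^{x'}$. Gebelein's inequality gives $\Var\bar L\le5e^{x'}/M$. Since $\alpha/M=e^{-x}$, we conclude that
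\[
\frac1M\sum_i\E[\E_{s_i,Jh}\psi]\le\E_0[\psi\bar L]+o(1)\le\alpha+\sqrt{\alpha\Var\bar L}+o(1)\le\alpha+\sqrt5\,e^{-\epsilon x/4}+o(1).\qedhere
\]
\end{proof}

\textbf{Large $x$.}
Fix $\epsilon\in(0,1/3)$. By Lemma \ref{Lem:Dual} and monotone convergence there is $A\in\cA_x$ of finite rank with $(\int a_A^{p/2})^{2/p}\ge(1-\epsilon)B_p$. Apply Proposition \ref{Prop:Prior} to $(1-\epsilon)A$ and $D=\norm\cdot_p^p$. By b),
\[
\E\norm{Jh}_p^2\ge\big(\E\norm{Jh}_p^p\big)^{2/p}\ge(1-\epsilon)^2B_p/\kappa_p .
\]
By a), the Poincar\'e inequality and Lemma \ref{Lem:Dual}, we have $\Var\norm{Jh}_p\le x^{1/5}\norm J^2=o(B_p)$. Hence $\norm{Jh}_p^2\ge(1-3\epsilon)B_p/\kappa_p$ with probability $1-o(1)$.

A level $\alpha$ test with $N_p(\psi)<(1-3\epsilon)B_p/\kappa_p$ would therefore have average power at least $\beta-o(1)$ at every $s^*\in S$. This contradicts c), because $\alpha\le\beta/2$. So $N_p^*\ge(1-o(1))B_p/\kappa_p$.

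\medskip
\textbf{Bounded $x$.}
Let $x\le x_1$, and choose $A\in\cA_x$ of finite rank with $(\int a_A^{p/2})^{2/p}\ge B_p/2$. Use the prior $h=g_{\delta A}$ at a single location. Its likelihood ratio has second moment $\prod_j(1-\delta^2a_j^2)^{-1/2}$. As $\norm A_{\HS}$ is bounded in terms of $x_1$, there is $\delta=\delta(\beta,x_1)>0$ such that every level $\alpha$ test has average power at most $\alpha+\beta/8\le5\beta/8$.

Write $\norm{Jh}_p^p=\delta^{p/2}\big(\int a_A^{p/2}\big)\int|Z_t|^p\,\nu(dt)$, where $\nu$ is a probability measure and each $Z_t$ is standard normal. With $y=\beta/16$, Markov's inequality gives
\[
\p\Big(\int|Z_t|^p\,\nu(dt)\le y^p/2\Big)\le\p\big(\nu\{t:|Z_t|\le y\}\ge1/2\big)\le2y=\beta/8 .
\]
So $\norm{Jh}_p^2\ge\delta y^2B_p/8$ with probability at least $7/8$. A test with $N_p(\psi)<\delta y^2B_p/8$ would have average power at least $7\beta/8$, which is impossible. Thus $\Lambda$ can be chosen bounded, and Theorem \ref{Thm:Minimax} is proved. \qed

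\subsection{Theorem \ref{Thm:Sharp}: The limits of Hilbert norms}
\begin{Lemma}
\label{Lem:NoPower}
In the setting of Lemma \ref{Lem:Quad} we have $c_Q=\tr K+(1+o(1))R$. If $\epsilon>0$ is fixed and $Q(\theta)\le(1-\epsilon)R$, then for every interval $T$ of length one
\[
\p_{s^*,\theta}\Big(\sup_{\tau(s)\in T}Q(Y(s))>c_Q\Big)=O(1/x).
\]
\end{Lemma}
\begin{proof}
The number $c_Q$ depends on $Q$ and $C$ only through the eigenvalues of $K$. For the first claim we may thus take $Q=\norm\cdot_2^2$ and the noise $\sum_j\sqrt{\lambda_j}\xi_je_j$, with Rademacher functions $e_j$. Then $B_2=R$. If $c_Q\le\tr K+(1-2\delta)R$ for a fixed $\delta>0$ and large $x$, Lemma \ref{Lem:Quad} b) and Chebyshev's inequality give $N_2(\psi_Q)\le(1-\delta)R$. This contradicts Theorem \ref{Thm:Minimax}.

For the second claim, convexity and $0\le r\le1$ give
\[
Q(Y(s))\le\max\{Q(J\xi(s)),\,Q(J\xi(s)+\theta)\}.
\]
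Both terms have mean at most $c_Q-(\epsilon-o(1))R$. Apply Lemma \ref{Lem:Max} and Lemma \ref{Lem:Quad} b).
\end{proof}

For $p\le2$, Theorem \ref{Thm:Minimax} bounds the ratio in Theorem \ref{Thm:Sharp} by $\kappa_p+o(1)$. For the lower bounds let $m=\lceil x^2\rceil$ and $Jh=\sum_{j\le m}h_je_j$, where $\norm{e_j}_p=1$. For $p\le2$ we take the Rademacher functions. Such embeddings, in which coordinate vectors are longer than spread out vectors, are also the basis of the hardness proof of \cite{Briet}. For $p>2$ we take tent functions on the $m$ intervals of a partition of $[0,1]$.

\medskip
\textbf{Step 1: Every Hilbert test has $N_p(\psi_Q)\ge(2-o(1))x^{3/2}$.}
Let $K$ be the $m\times m$ matrix of $Q\circ J$. If $K=0$, the test has no power against any $Jh$. Otherwise choose $j$ with $K_{jj}\le\tr K/m\le\norm K_{\HS}/\sqrt m$. Fix $\epsilon\in(0,1)$ and let $\theta=\rho e_j$ with $\rho^2=2(1-\epsilon)\sqrt{mx}$. Lemma \ref{Lem:R} gives $Q(\theta)\le(1-\epsilon)R_x(K)$.

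Let $\tau^*=\tau(s^*)$ and $l=\log x$. By Lemma \ref{Lem:NoPower}, a rejection at some $s$ with $|\tau(s)-\tau^*|\le l$ has probability $O(l/x)$. For $|\tau-\tau^*|>l$ we have
\[
e^{-|\tau-\tau^*|}=\frac{e^{-|\tau-\tau^*-l|}+e^{-|\tau-\tau^*+l|}}{2\cosh l}.
\]
On this set the drift therefore agrees with a Cameron--Martin shift of norm at most $\rho/\cosh l=O(x^{-1/4})$. A rejection there has probability at most $\alpha+o(1)$. So the power is below $\beta$ for large $x$, although $\norm\theta_p^2=\rho^2$.

\medskip
\textbf{Step 2: A better test.}
Consider the $m+1$ Hilbert tests given by $Q_0(Jh)=|h|^2$ and $Q_j(Jh)=h_j^2$, all with value $\infty$ outside the range of $J$. Run each at level $\alpha/(m+1)$ and reject if one of them does. This replaces $x$ by $x+\log(m+1)=(1+o(1))x$. By Lemmas \ref{Lem:R} and \ref{Lem:Quad}, the power is at least $\beta$ unless $\theta=Jh$ with
\begin{align}
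\label{flat}
|h|^2\le(2+o(1))\,x^{3/2}\qquad\text{and}\qquad\max_jh_j^2\le3x .
\end{align}

Let $p\le2$. Under \eqref{flat} the coefficients of the Rademacher sum $Jh/\sqrt{2x^{3/2}}$ tend to zero uniformly, and their squares sum to at most $1+o(1)$. By Lindeberg's theorem every limit law of this sum is centered normal with variance at most one. Fourth moments are bounded, so $N_p^*\le(2+o(1))x^{3/2}/\kappa_p$.

For $p>2$, \eqref{flat} gives
\[
\norm{Jh}_p^2\le|h|^{4/p}\big(\max_jh_j^2\big)^{1-2/p}=O(x^{1+1/p}),
\]
so $N_p^*=o(x^{3/2})$. Comparison with Step 1 finishes the proof. \qed

\subsection{Theorem \ref{Thm:Dom}: Comparison with the $L^1$ test}
Here $S$ is fixed, so $x=\log(1/\alpha)+O(1)$. Let $\Psi(y)=\E|y+Z|-\E|Z|$. This function is even, with $\Psi(0)=0$, $\Psi'(y)=\E\sgn(y+Z)$ and $0<\Psi''\le1$. Consequently $\Psi(y)\le y^2/2$ and $\Psi'(y)^2\le2\Psi(y)$. Define
\begin{gather*}
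b(t,u)=\sigma(t)\,\Psi\big(\sqrt u/\sigma(t)\big),\qquad D(\theta)=\int b(t,\theta(t)^2)\,dt,\\
F_\theta(y)=\norm{Jy+\theta}_1-\E\norm{J\xi}_1 .
\end{gather*}
Then $D(\theta)=\E F_\theta(\xi)$, and $D$ is convex with $D(0)=0$. By \eqref{smooth} each $b(t,\cdot)$ is a Bernstein function, and in particular concave. Also $0<\partial_ub\le1/(2\sigma)$. Put
\[
V=\max_{A\in\cA_x}\int b\Big(t,\frac2\pi a_A(t)\Big)dt,\qquad v^2=\norm{K_{1/\sigma}}_{\HS}^2=\iint\frac{C(t,t')^2}{\sigma(t)\sigma(t')}\,dt\,dt' .
\]
Steps 1 to 3 show that, for fixed $\delta\in(0,1/4)$,
\begin{align}
\label{nopower}
D(\theta)\le(1-4\delta)V\quad\Longrightarrow\quad\E_{s^*,\theta}\psi^{(1)}=o(1),
\end{align}
uniformly in $C$, $s^*$ and $\theta$.

\medskip
\textbf{Step 1: Fluctuations.}
We have $\nabla F_\theta(\xi)=\int\sgn(J\xi+\theta)(t)\,k_t\,dt$. With $f=\Psi'(\theta/\sigma)$, the Cauchy--Schwarz inequality gives
\begin{align}
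\label{grad1}
|\E\nabla F_\theta(\xi)|^2=\iint f(t)C(t,t')f(t')\,dt\,dt'\le v\int\sigma f^2\le2vD(\theta).
\end{align}
By Gebelein's inequality, the signs at $t$ and $t'$ have covariance at most $|C(t,t')|/(\sigma(t)\sigma(t'))$ in absolute value. Hence
\begin{align}
\label{grad2}
\E|\nabla F_\theta(\xi)|^2\le v^2+2vD(\theta).
\end{align}

Next we compare $v$ with $V$. The operator $A=K_{1/\sigma}/v$ satisfies $a_A\le\sigma^2$, $\int a_A/\sigma=v$ and $\sqrt xA\in\cA_x$. Concavity gives $b(t,2u/\pi)\ge\Psi(\sqrt{2/\pi})\,u/\sigma(t)$ for $u\le\sigma(t)^2$. Convexity of $\Psi$ gives $b(t,c^2u)\ge c\,b(t,u)$ for $c\ge1$. For $x\geq1$ we obtain $V\ge x^{1/4}\Psi(\sqrt{2/\pi})\,v$, that is,
\begin{align}
\label{vV}
v\lesssim x^{-1/4}V .
\end{align}

\textbf{Step 2: The critical value.}
Let $d$ be the $(1-\alpha)$-quantile of $F_0(\xi)$. We claim that $d\ge(1-3\delta)V$ for small $\alpha$.

Choose $A\in\cA_x$ of finite rank with $\int b(t,2a_A/\pi)\,dt\ge(1-\delta)V$. Apply Proposition \ref{Prop:Prior} to $(1-\delta)A$, with the window $\{1/2\}$ and $\epsilon=\delta/2$. This is allowed for small $\alpha$, since then $(1-\delta)x\le(1-\delta/2)\log(1/\alpha)$. Jensen's inequality for $\Psi$ and the identity $(\E|Z|)^2=2/\pi$ give $\E b(t,uZ^2)\ge b(t,2u/\pi)$. Using also concavity in $u$, we find that the resulting prior $h$ satisfies
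\[
\bar D:=\E D(Jh)\ge(1-\delta)^2V .
\]
The gradient of $h\mapsto D(Jh)$ is $\E_\xi\nabla F_{Jh}(\xi)$. Conditioning on $h$ and using the Poincar\'e inequality twice, we get from \eqref{grad1}--\eqref{vV} that
\[
\Var F_{Jh}(\xi)\le v^2+2v\bar D+2x^{1/5}v\bar D=o(\bar D^2).
\]
So $F_{Jh}(\xi)\ge(1-3\delta)V$ with probability $1-o(1)$. On the other hand, the test that rejects when $\norm{Y(1/2)}_1>\E\norm{J\xi}_1+d$ has level $\alpha$. Proposition \ref{Prop:Prior} c) therefore gives $\p(F_{Jh}(\xi)>d)\le\alpha+o(1)$. The claim follows.

\medskip
\textbf{Step 3: Proof of \eqref{nopower}.}
Considering $s=1/2$ shows that the critical value of $\psi^{(1)}$ is at least $(\E\norm{J\xi}_1+d)/2$. We have $2\sqrt{s(1-s)}=1/\cosh\tau(s)$, and by convexity $\norm{Y(s)}_1\le\max\{\norm{J\xi(s)}_1,\norm{J\xi(s)+\theta}_1\}$. A rejection thus implies that for some $s$
\[
\max\{F_0(\xi(s)),F_\theta(\xi(s))\}>d\cosh\tau(s).
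\]
If $D(\theta)\le(1-4\delta)V$, then by Step 2 one of the two terms exceeds its mean by $\delta V\cosh\tau(s)$. Apply Lemma \ref{Lem:Max} and \eqref{grad2} on each interval $[j,j+1]$. Up to a universal constant, the rejection probability is at most
\[
\sum_{j\in\mathbb Z}e^{-2|j|}\,\frac{v^2+2vV}{\delta^2V^2}.
\]
This is $o(1)$ by \eqref{vV}.

\medskip
\textbf{Proof of i).}
Let $w$ be the weight that Lemma \ref{Lem:Weight} assigns to the function $b(t,2u/\pi)$. Choose $\delta$ such that $(2\kappa/\pi)(1-4\delta)^2>1$. If $\psi^{(1)}$ has power at least $\epsilon$ and $\alpha$ is small, \eqref{nopower} forces $D(\theta)>(1-4\delta)V$. By convexity $D(\theta/(1-4\delta))\ge V$. Lemma \ref{Lem:Weight} with $f=\frac\pi2\theta^2/(1-4\delta)^2$ now yields
\[
Q_w(\sqrt\kappa\,\theta)\ge\frac{2\kappa}\pi(1-4\delta)^2R_x(K_w),
\]
and Lemma \ref{Lem:Quad} c) completes the proof.

For Remark \ref{r:sigma} take $\delta=1/8$. Then $Q_{1/\sigma}(\theta)\ge2D(\theta)\ge V\ge v$ for large $x$, while $R_x(K_{1/\sigma})\le4xv$.

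\medskip
\textbf{Proof of ii).}
We use the classical extremal example for the little Grothendieck inequality. Let $t\mapsto k_t$ push Lebesgue measure forward to the uniform distribution on the unit sphere of $\R^m$. Then $\sigma=1$ and $\norm{Jh}_1=l_m|h|$, where $ml_m^2\to2/\pi$ as $m\to\infty$. Fix $m$ and $\delta>0$ with $\kappa(1+\delta)ml_m^2\le1-\delta$, and let $\theta_\alpha\equiv l_m\sqrt{2(1+\delta)x}$.

Under $H_0$ the statistic of $\psi^{(1)}$ is $l_m$ times the maximal Euclidean norm of an $m$-dimensional Brownian bridge. By Gaussian concentration its critical value is at most $l_m\sqrt{2x}/2+O(1)$. Under the alternative the statistic is at least $\theta_\alpha/2-O_\p(1)$, so the power tends to one.

Every weight satisfies $\int w=\tr K_w\le m\norm{K_w}_{\op}$. Hence
\[
Q_w(\sqrt\kappa\,\theta_\alpha)\le\kappa(1+\delta)ml_m^2\cdot2x\norm{K_w}_{\op}\le(1-\delta)R_x(K_w).
\]
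By Lemma \ref{Lem:NoPower} the power of $\psi_w$ is $O(1/x)$, uniformly in $w$.

\medskip
\textbf{Proof of iii).}
Let $e_0,\dots,e_m$ be the uniform probability densities on the intervals of a partition of $[0,1]$. Take
\[
J\xi=\xi_0e_0+m^{-3/4}\sum_{j=1}^m\xi_je_j,\qquad\frac1w=\frac{e_0}2+\frac1{2m}\sum_{j=1}^me_j .
\]
Then $w\in\cW_1$. The operator $K_w$ has the eigenvalue $2$ once and the eigenvalue $2m^{-1/2}$ a further $m$ times. So $R_x(K_w)\le2\sqrt{8x}+4x\le10x$ for $x\ge1$, and $N_1^*\le11x$ for small $\alpha$.

On the other hand $v\ge1$, so $V\ge1$ for small $\alpha$ by \eqref{vV}. The function $\theta=\sigma/(\int\sigma)^{1/2}$ satisfies $D(\theta)\le\int\theta^2/(2\sigma)=1/2\le V/2$. By \eqref{nopower}, the power of $\psi^{(1)}$ against $\theta$ is below $\beta$. As $\norm\theta_1^2=\int\sigma=1+m^{1/4}$, the proof is complete. \qed

\subsection{Corollary \ref{Cor:TS}: Estimated weights}
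Let $\Gamma_n$ be the objective function, and let $\Gamma$ be the same function with $C$ in place of $\hat C_n$. The nonzero eigenvalues of $w^{1/2}Cw^{1/2}$ are those of $K_w$, which is linear in $w$. By Lemma \ref{Lem:R}, $\Gamma$ is therefore lower semicontinuous and strongly convex on the closed convex set $\cW^\delta\subset L^2$. It has a unique minimizer $w_\delta$, and the same argument shows that $\hat w$ is well defined.

For $w\in\cW_1$ the weight $((1-\delta)/w+\delta)^{-1}$ belongs to $\cW^\delta$ and is at most $w/(1-\delta)$. The penalty is at most $\delta$. Hence
\begin{align}
\label{wdelta}
R_x(K_{w_\delta})\le B_1/(1-\delta)+\delta .
\end{align}

By Lemma \ref{Lem:R}, $R_x$ is Lipschitz in the Hilbert--Schmidt norm. Strong convexity and B2) give
\[
\delta^3\norm{\hat w-w_\delta}_2^2\le2\sup_{\cW^\delta}|\Gamma_n-\Gamma|\to0\qquad\text{in probability}.
\]
The weights are uniformly bounded, so multiplication by $\hat w^{1/2}$ converges in probability to multiplication by $w_\delta^{1/2}$, uniformly on compact subsets of $L^2$. With B1), the test statistic thus converges in distribution to $\sup_SQ_{w_\delta}(Y(s))$, where $\theta=\sqrt{s^*(1-s^*)}\Delta$.

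With B2), it also follows that $\hat w^{1/2}\hat C_n\hat w^{1/2}\to w_\delta^{1/2}Cw_\delta^{1/2}$ in trace norm, so the eigenvalues converge in $\ell^1$, in probability. Since $\E\sup_S\xi_1(s)^2<\infty$, the law used to compute $\hat c$ converges weakly to the null law of the limit. This is the law of the squared norm of a nonzero centered Gaussian element of a separable Banach space. Its distribution function is continuous and strictly increasing on $[0,\infty)$ \citep{Bogachev}. So $\hat c$ converges in probability to the critical value of $\psi_{w_\delta}$, and the asymptotic level is $\alpha$. The statement on power follows from the portmanteau theorem, Theorem \ref{Thm:Minimax}, \eqref{holder} and \eqref{wdelta}. \qed

\end{document}
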